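# Beyond Root-n in Double Single Index Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the double single index model, one index of a multivariate response depends on the covariates through one covariate index, and the rest of the response distribution is a nuisance. Existing estimators converge at the root-$n$ rate. We determine how far this rate can be improved for the response index when the nuisance is rough. The conditional density of the response is assumed Hölder of order $s<1$ along that index, and no smoother in a specified mean square sense. It is Hölder of non-integer order $\tau$ in the $p$ covariates. Put $d=ps/\tau$. For bounded variables, under regularity conditions and given a root-$n$ pilot estimator, the local minimax error is of order $n^{-(3+d)/(2+4s+2d)}$, $n^{-1}(\log n)^{-1/2}$ or $n^{-2/(1+4s+d)}$, according as $4s+d$ is above, equal to or below one. Every exponent strictly between $1/2$ and $2$ occurs. Replacing the power $s$ by a general Dini modulus never yields the rate $n^{-2}$. An oracle that knows the nuisance is faster by a power of $n$.

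*Key words:* double single index models, infinite Fisher information, minimax lower bound, semiparametric efficiency, sufficient dimension reduction

## 1. Introduction

Two sets of variables are often compared through one linear summary of each. Canonical correlation analysis does so under a linear relation, and Xia (2008) allowed a nonlinear relation between the means. Chen & Ma (2017) went on to model the whole conditional distribution.

Specifically, let $\mathbf X\in\mathbb R^p$ and $\mathbf Y\in\mathbb R^q$, with $p,q\ge2$. Their double single index (DSI) model states that
$$
\boldsymbol\alpha^{\rm T}\mathbf Y\ \text{ is independent of }\ \mathbf X\ \text{ given }\ \boldsymbol\beta^{\rm T}\mathbf X. \tag{1}
$$
The conditional density $\eta_3$ of the remaining responses is unrestricted. Extending Ma & Zhu (2012), they constructed root-$n$ consistent and locally efficient estimators. They judged full efficiency to be out of practical reach, because the efficient score involves $\eta_3$, which is a function of $p+q$ variables.

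This nuisance plays an unusual role. A wrong value of $\boldsymbol\alpha$ is detected because it mixes the remaining responses into the index. The faster their dependence on $\mathbf X$ varies along the index, the easier the error is to see. Roughness of $\eta_3$ therefore adds information about $\boldsymbol\alpha$, while making that information harder to learn. We resolve this trade-off at the level of rates, with matching upper and lower bounds.

Faster than root-$n$ estimation is classical when a singular density is known up to location (Ibragimov & Has'minskii, 1981). McKeague & Sen (2010) obtained the error $n^{-1/(2H)}$ for a point of impact on observed paths of Hurst index $H$, which corresponds to our oracle rate.

For an unknown shape, the closest work concerns the centre of a symmetric density, starting with Stone (1975). Gupta et al. (2023) attain a smoothed Fisher information bound, for smoothing radii down to order $n^{-1/13}$. Compton & Valiant (2025) show that the two-point testing rate is nearly attainable for mixtures of symmetric log-concave densities with a common centre, but not for all symmetric unimodal densities. These results do not give matching rates over Hölder classes and do not cover (1). We know of no earlier rate beyond root-$n$ in the DSI model.

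Section 2 gives the estimator and its rate. Section 3 shows that the rate is optimal, and Section 4 compares it with that of an oracle. All proofs are in the supporting information below.

## 2. Methodology

Write $\boldsymbol\alpha=(\boldsymbol\theta^{\rm T},1)^{\rm T}$, fix the last component of $\boldsymbol\beta$ at one, and let $\boldsymbol\gamma$ collect the free components of both vectors. Let $\mathbf V$ be the first $q-1$ components of $\mathbf Y$, and put $U=\boldsymbol\alpha^{\rm T}\mathbf Y$ and $T=\boldsymbol\beta^{\rm T}\mathbf X$. The density of $\mathbf X$ is $\eta_1$. Under (1), the conditional density of $(U,\mathbf V)$ is
$$
f(u,\mathbf v\mid\mathbf x)=\eta_2(u,\boldsymbol\beta^{\rm T}\mathbf x)\,\eta_3(\mathbf v,u,\mathbf x),
$$
where $\eta_2$ is the density of $U$ given $T$. Define
$$
\mathbf m(u,\mathbf x)=\int\mathbf v f(u,\mathbf v\mid\mathbf x)\,d\mathbf v .
$$
In a smooth model, the efficient score for $\boldsymbol\theta$ found by Chen & Ma (2017) can be rewritten as
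$$
\big[\partial_u\mathbf m(u,\mathbf x)-E\{\partial_u\mathbf m(u,\mathbf X)\mid T=\boldsymbol\beta^{\rm T}\mathbf x\}\big]\big/\eta_2(u,\boldsymbol\beta^{\rm T}\mathbf x). \tag{2}
$$
We study what happens when this derivative does not exist. For a function $g(u,\mathbf x)$ and a function $Z$ of $\mathbf X$, put
$$
\|g\|_Z^2=\int E\,{\rm var}\{g(u,\mathbf X)\mid Z\}\,du,\qquad \Delta_tg(u,\mathbf x)=g(u+t,\mathbf x)-g(u,\mathbf x).
$$
Fix $s\in(0,1)$, a non-integer $\tau>0$, and constants $L\ge1\ge\ell>0$. Let $\mathcal P$ consist of the DSI models $P=(\boldsymbol\gamma,\eta_1,\eta_2,\eta_3)$ that satisfy the following conditions.

- **C1.** $\mathbf X\in[0,1]^p$, with $L^{-1}\le\eta_1\le L$ there, and $|\boldsymbol\beta|\le L$. Also $f\le L$, and $f$ vanishes unless $|u|\le L$ and $|\mathbf v|\le L$.
- **C2.** Each $\eta_2(u,\cdot)$ is $L$-Lipschitz. Each $f(u,\mathbf v\mid\cdot)$ has $C^\tau$ Hölder norm at most $L$.
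- **C3.** $|f(u,\mathbf v\mid\mathbf x)-f(u',\mathbf v\mid\mathbf x)|\le L|u-u'|^s$.
- **C4.** For all unit vectors $\mathbf a$ and all $0<h\le\ell$, $\ \sup_{0<t\le h}\|\Delta_t\mathbf a^{\rm T}\mathbf m\|_T\ge\ell h^s$.

A square integrable score (2) would make the supremum in C4 of order at most $h$. Thus C4 quantifies infinite information. It is a self-similarity condition of the kind used for confidence bands by Giné & Nickl (2010). No smoothness of $\eta_1$ is required.

We observe $n$ independent copies of $(\mathbf X,\mathbf Y)$. We are also given an independent pilot $\widetilde{\boldsymbol\gamma}$, for example an estimator of Chen & Ma (2017) computed from a separate half of the data. Put $d=ps/\tau$ and $h_j=2^{-j}$. The procedure uses a small constant $c_0$ and a large integer $j_0$.

**Step 1: matching.** Cut $[0,1]^p$ along level sets of $\widetilde{\boldsymbol\beta}^{\rm T}\mathbf x$ into $M_n=\lceil n^{p/(p+1)}\rceil$ slabs of equal volume. Let $S$ be the label of the slab containing $\mathbf X$. Match each of the first $\lfloor n/4\rfloor$ observations with the first unused observation from the rest of the sample that has the same label. If this is impossible, return the pilot. Primes will denote the second member of a pair.

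**Step 2: an update at resolution $h$.** Let $b$ be the largest reciprocal of an integer with $b^\tau\le c_0h^s$. Partition $[0,1]^p$ into cubes of side $b$. Let $\mathbf B(\mathbf x)$ list a Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $\lfloor\tau\rfloor$. Let $K$ be a smooth density supported in $[-1,1]$, and $K_h=K(\cdot/h)/h$. With $U_{\boldsymbol\vartheta}=\boldsymbol\vartheta^{\rm T}\mathbf V+Y_q$, each pair gives a square integrable function of $u$,
$$
\xi(\boldsymbol\vartheta)(u)=\{K_h(u-U_{\boldsymbol\vartheta})-K_h(u-U'_{\boldsymbol\vartheta})\}\,\mathbf B(\mathbf X).
$$
Take two disjoint batches of $k$ pairs. Let $\widehat F_i$ be the average of $\xi(\boldsymbol\vartheta)$ over batch $i$, and $\widehat D_i$ its derivative in $\boldsymbol\vartheta$. With a star denoting the adjoint in $L^2(du)$, set
$$
\boldsymbol\vartheta^+=\boldsymbol\vartheta-(\widehat D_1^*\widehat D_2)^{-1}\widehat D_1^*\widehat F_2 . \tag{3}
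$$
As a safeguard, set $\boldsymbol\vartheta^+=\boldsymbol\vartheta$ if the matrix is singular or the step is longer than $h$.

**Step 3: refinement.** Choose $J$ so that
$$
h_J\asymp n^{-1/(1+2s+d)}\ \text{ if }4s+d\ge1,\qquad h_J\asymp n^{-2/(1+4s+d)}\ \text{ if }4s+d<1 .
$$
Starting from $\widetilde{\boldsymbol\theta}$, apply (3) at resolutions $h_{j_0},\dots,h_J$ in turn. At level $j$ use fresh batches of size $k_j=\lfloor(1-2^{-s})2^{-s(J-j)}n/16\rfloor$. If $4s+d\ne1$, the last iterate is $\widehat{\boldsymbol\theta}$.

**Step 4: averaging, only if $4s+d=1$.** Take two further batches of size $\lfloor n/16\rfloor$. Starting each time from the last iterate of Step 3, use these same batches to compute (3) for every $h_j\in[n^{-4/5},n^{-3/4}]$. Let $\widehat{\boldsymbol\theta}$ be the average of the results.

Differencing observations with nearly equal indices follows Ahn & Powell (1993). The update (3) is a split-sample instrumental variables step (Angrist & Krueger, 1995). Coarse-to-fine Newton iteration is familiar from image registration (Lucas & Kanade, 1981).

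Define
$$
\varepsilon_n=\begin{cases}n^{-(3+d)/(2+4s+2d)},&4s+d>1,\\ n^{-1}(\log n)^{-1/2},&4s+d=1,\\ n^{-2/(1+4s+d)},&4s+d<1.\end{cases}
$$

**Theorem 1.** *There are $c_0$ and $j_0$, depending only on $p,q,s,\tau,L,\ell$ and $K$, such that for every $R<\infty$,*
$$
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(|\widehat{\boldsymbol\theta}-\boldsymbol\theta|>t\varepsilon_n,\ \ |\widetilde{\boldsymbol\gamma}-\boldsymbol\gamma|\le Rn^{-1/2}\big)=0. \tag{4}
$$

The three cases have a simple origin. With batches of order $n$, the noise in (3) is of order
$$
h^{1-s}n^{-1/2}+h^{(1-4s-d)/2}n^{-1}.
$$
The first term would remain if the smoothed score were known, and the second is the cost of learning it. When $4s+d>1$, the two terms must be balanced. When $4s+d<1$, both decrease with $h$, so refinement continues until the noise is as large as $h$. When $4s+d=1$, about $\log n$ resolutions are equally informative. The change of regime is related to the elbow for quadratic functionals (Bickel & Ritov, 1988).

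**Corollary 1.** *Suppose $\tau,L,\ell$ are known, but $s$ is only known to lie in a compact subinterval of $(0,1)$. Then a single estimator satisfies (4) at every such $s$.*

## 3. Lower bounds

Call a DSI model $P^\circ$ *regular* if it satisfies C1–C3 with $L/2$ in place of $L$, its density $f^\circ$ is continuously differentiable, and $\int\eta_1(\partial_uf^\circ)^2/f^\circ<\infty$. For example, take uniform $\mathbf X$ and let $f^\circ$ be the square of a smooth compactly supported function. Such a DSI model is regular when $L$ is large.

Let $\mathcal P_n^\circ$ consist of the members of $\mathcal P$ that share $\boldsymbol\beta,\eta_1,\eta_2$ with $P^\circ$ and satisfy $|\boldsymbol\theta-\boldsymbol\theta^\circ|\le n^{-1/2}$.

**Theorem 2.** *Let $P^\circ$ be regular. For all sufficiently small $\ell$, there is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\widehat{\boldsymbol\theta}}\ \sup_{P\in\mathcal P_n^\circ}P\big(|\widehat{\boldsymbol\theta}-\boldsymbol\theta|\ge c\,\varepsilon_n\big)\ge1/3,
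$$
*where the infimum is over all estimators.*

On $\mathcal P_n^\circ$, the constant $\boldsymbol\gamma^\circ$ is a valid pilot. Theorems 1 and 2 therefore show that $\varepsilon_n$ is the exact local minimax rate, including the logarithm. The rate is the same whether $\boldsymbol\beta,\eta_1,\eta_2$ are known or only a root-$n$ pilot is available.

For fixed $\tau$, the exponent moves continuously from $1/2$ to $2$ as $s$ decreases from one to zero. One might hope to reach or pass $2$ by assuming more roughness than any power, such as the modulus $\log^{-2}(e/h)$. This is impossible.

**Theorem 3.** *Let $P^\circ$ be regular. Let $\omega$ be positive and nondecreasing on $(0,1]$, with $\int_0^1\omega(h)h^{-1}dh<\infty$ and $\omega(h)/h\to\infty$ as $h\to0$. Define $\mathcal P_{n,\omega}^\circ$ like $\mathcal P_n^\circ$, but omit C3 and replace $h^s$ by $\omega(h)$ in C4. For all sufficiently small $\ell$ and every $t<\infty$,*
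$$
\liminf_{n\to\infty}\ \inf_{\widehat{\boldsymbol\theta}}\ \sup_{P\in\mathcal P_{n,\omega}^\circ}P\big(|\widehat{\boldsymbol\theta}-\boldsymbol\theta|\ge tn^{-2}\big)\ge1/3 .
$$

The proofs perturb $\eta_3$ by a random wavelet series, in the tradition of Ingster (1987). Condition C4 forces a perturbation at every scale, and many of these scales are detectable. We therefore compare two mixtures directly. Integration by parts in the random coefficients, as in Stein (1986), turns the difficult part of the mixture score into a degenerate U-statistic.

## 4. Comparison with an oracle

**Theorem 4.** *If $\boldsymbol\beta,\eta_1,\eta_2$ and $\eta_3$ are all known, there is an estimator satisfying (4) with $n^{-1/(2s)}$ in place of $\varepsilon_n$.*

The exponent $1/(2s)$ is strictly larger than that of $\varepsilon_n$ for every $s<1$. Theorem 2 already treats $\boldsymbol\beta,\eta_1,\eta_2$ as known, so the gap is caused by $\eta_3$ alone. Table 1 shows its size for $p=3$, the covariate dimension in the concrete data of Chen & Ma (2017).

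*Table 1. Exponent $\rho$ in the error $n^{-\rho}$ for $p=3$.*

| $s$ | $\tau=s$ | $\tau=3/2$ | $\tau\to\infty$ | Oracle |
|---|---|---|---|---|
| 0.75 | 0.545 | 0.563 | 0.600 | 0.667 |
| 0.50 | 0.600 | 0.667 | 0.750 | 1 |
| 0.25 | 0.667 | 0.875 | 1 | 2 |
| 0.10 | 0.714 | 1.250 | 1.429 | 5 |

For $\tau=s$, the minimax exponent equals $1/2+(1-s)/(p+1+2s)$. It tends to $1/2$ as $p$ grows, whereas the oracle exponent does not involve $p$. On these classes, the curse of dimensionality identified by Chen & Ma (2017) thus governs the rate of convergence itself.

## 5. Discussion

Under C1–C4, a root-$n$ estimator of the two indices can be turned into an estimator of the response index that is faster by a power of $n$. Theorem 2 determines the best power.

The results concern rates only. We have not derived limit distributions, studied finite sample behaviour or improved the rate for $\boldsymbol\beta$. The pilot is assumed rather than constructed. Condition C4 concerns the conditional mean of the remaining responses, as the score (2) suggests. Roughness confined to their higher moments is not covered and may lead to other exponents.

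## Supporting information

Constants $c,C>0$ may change from line to line. In A.1–A.4 we condition on a pilot with $|\widetilde{\boldsymbol\gamma}-\boldsymbol\gamma|\le Rn^{-1/2}$ and take $n$ large. All bounds there are uniform over $\mathcal P$.

### A.1. Matching

Extend the pool of potential partners to an infinite independent sequence. Its members with a given label are independent draws from the conditional law given that label. The resulting pairs are therefore independent and identically distributed. Within a pair, the two members are independent and identically distributed given $S$.

Each slab has probability at least $1/(LM_n)$. By the Chernoff bound, the actual pool is exhausted with probability at most $2M_n\exp(-cn/M_n)\to0$. We may thus work with the ideal pairs. Steps 3 and 4 each use at most $n/8$ of them.

Let $w_i$ be the length of the range of $\widetilde{\boldsymbol\beta}^{\rm T}\mathbf x$ on slab $i$, and $w=\sum_iw_i\le C$. Shrink the cube by the factor $w_i/(2w)$ about a point on the middle level of the slab. The image lies in the slab, so $w_i\le CM_n^{-1/p}$. Hence
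$$
\sum_iP(S=i)\,w_i^2\le CM_n^{-1-1/p}\le C/n. \tag{A1}
$$

### A.2. One update

Put $F(\boldsymbol\vartheta)=E\xi(\boldsymbol\vartheta)$, let $D$ be its derivative, and let $N=h^{-1}b^{-p}$. In this subsection, $b$ may be any reciprocal of an integer with $b^\tau\le c_0h^s$. We assume
$$
h\le h_{j_0},\qquad|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|^{\min(\tau,1)}\le h^s. \tag{A2}
$$

**Lemma 1.** *For suitable $c_0$ and $j_0$, and $|\boldsymbol\vartheta-\boldsymbol\theta|\le1$, the following hold. Only the constant in (a) depends on $R$.*

*(a) $\|F(\boldsymbol\theta)\|\le Cn^{-1/2}$.*

*(b) The derivatives of $F$ of order $r=1,2$ at $\boldsymbol\vartheta$ have norm at most $Ch^{s-r}$.*

*(c) $\|D(\boldsymbol\theta)\mathbf a\|\ge ch^{s-1}$ for every unit vector $\mathbf a$.*

*(d) The covariance operators of $\xi(\boldsymbol\vartheta)$ and $h\,\partial\xi(\boldsymbol\vartheta)/\partial\vartheta_i$ have norm at most $C$ and trace at most $CN$.*

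*Proof.* Let $\mu_{\boldsymbol\vartheta}(u,\mathbf x)=E\{K_h(u-U_{\boldsymbol\vartheta})\mid\mathbf X=\mathbf x\}$. It vanishes outside a fixed bounded range of $u$. By A.1,
$$
F(\boldsymbol\vartheta)(u)=E\big([\mu_{\boldsymbol\vartheta}(u,\mathbf X)-E\{\mu_{\boldsymbol\vartheta}(u,\mathbf X)\mid S\}]\,\mathbf B(\mathbf X)\big).
$$
Bessel's inequality gives $\|F(\boldsymbol\vartheta)\|^2\le L\|\mu_{\boldsymbol\vartheta}\|_S^2$, and likewise for derivatives.

(a) The function $\mu_{\boldsymbol\theta}=K_h*\eta_2$ is $L$-Lipschitz in $\boldsymbol\beta^{\rm T}\mathbf x$. On slab $i$, this index varies by at most $w_i+\sqrt p\,Rn^{-1/2}$. Apply (A1).

(b) Put $\boldsymbol\delta=\boldsymbol\vartheta-\boldsymbol\theta$. Since $\int K_h^{(r)}=0$, the $r$th derivative of $\mu_{\boldsymbol\vartheta}$ equals
$$
\iint(-\mathbf v)^{\otimes r}K_h^{(r)}(u-u'-\boldsymbol\delta^{\rm T}\mathbf v)\{f(u',\mathbf v\mid\mathbf x)-f(u-\boldsymbol\delta^{\rm T}\mathbf v,\mathbf v\mid\mathbf x)\}\,du'\,d\mathbf v .
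$$
By C3, this is bounded by $Ch^{s-r}$.

(c) We first compare conditioning on $T$ with conditioning on $S$. Let $\mathbf o$ be the centre of the cube and $\mathbf e_i$ the $i$th coordinate vector. Define
$$
\pi(\mathbf x)=\mathbf o+\frac{\{\mathbf I+\mathbf e_p(\boldsymbol\beta-\widetilde{\boldsymbol\beta})^{\rm T}\}(\mathbf x-\mathbf o)}{1+\sqrt p\,|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|}.
$$
This map sends the cube into itself, moves points by at most $C|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|$, and has Jacobian at least $1/2$. Moreover, the slab containing $\pi(\mathbf x)$ is determined by $\boldsymbol\beta^{\rm T}\mathbf x$.

Take $g=\Delta_t\mathbf a^{\rm T}\mathbf m$ with $t\le1$, and let $\bar g$ be its conditional mean given $S$. Then $\bar g\circ\pi$ depends only on $u$ and $\boldsymbol\beta^{\rm T}\mathbf x$. With norms in $L^2(du\times\eta_1)$, conditions C1, C2 and (A2) give
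$$
\|g\|_T\le\|g-g\circ\pi\|+\|(g-\bar g)\circ\pi\|\le Ch^s+C\|g\|_S .
$$

Let $A=-\partial_u(K_h*\mathbf a^{\rm T}\mathbf m)$, which is the derivative of $\mu_{\boldsymbol\vartheta}$ at $\boldsymbol\theta$ in direction $\mathbf a$. By C3, smoothing changes $\mathbf a^{\rm T}\mathbf m$ by at most $Ch^s$. Minkowski's inequality then gives $\|g\|_S\le Ch^s+t\|A\|_S$. For $\kappa h\le\ell$, condition C4 yields
$$
\ell\kappa^sh^s\le Ch^s+C\kappa h\|A\|_S,
$$
with $C$ free of $\kappa$. Choose $\kappa$ large, and then $j_0$ so that $\kappa h_{j_0}\le\ell$. We obtain $\|A\|_S\ge ch^{s-1}$.

Each $A(u,\cdot)$ has $C^\tau$ norm at most $C/h$. Its Lebesgue projection $\mathbf g(u)^{\rm T}\mathbf B$ therefore has $L^2$ error at most $Cb^\tau/h\le Cc_0h^{s-1}$. Also $\|\mathbf g\|\le Ch^{s-1}$, by the proof of (b). For small $c_0$,
$$
\langle D(\boldsymbol\theta)\mathbf a,\mathbf g\rangle\ge\|A\|_S\big(\|A\|_S-Cc_0h^{s-1}\big)\ge ch^{2s-2}.
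$$
Dividing by $\|\mathbf g\|$ proves (c).

(d) The trace bounds follow from $|\mathbf B|^2\le Cb^{-p}$, $|\mathbf V|\le L$ and $\|K_h\|^2+\|hK_h'\|^2\le C/h$. Given $\mathbf X$, both $U_{\boldsymbol\vartheta}$ and $U'_{\boldsymbol\vartheta}$ have densities bounded by $C$. Let $Z$ be either variable, and let $\bar K$ be $K_h$ or $|hK_h'|$, so that $\int\bar K\le C$. For any $\mathbf g$, the Cauchy–Schwarz inequality gives
$$
E\Big\{\int\bar K(u-Z)|\mathbf g(u)^{\rm T}\mathbf B(\mathbf X)|\,du\Big\}^2\le CE\int\bar K(u-Z)\{\mathbf g(u)^{\rm T}\mathbf B(\mathbf X)\}^2du\le C\|\mathbf g\|^2 .
$$
This bounds the operator norms. ∎

**Lemma 2.** *Put $\nu^2=h^{-2s}/k+Nh^{-4s}/k^2$. There is $r_0\in(0,1/2]$ with the following property. If $0<r\le r_0$ and $|\boldsymbol\vartheta-\boldsymbol\theta|\le rh$, then, with probability at least $1-C\nu^2/r^2$, the safeguard is not used and $|\boldsymbol\vartheta^+-\boldsymbol\theta|\le rh/2$.*

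*Proof.* We may assume $\nu\le c'r$ for a small constant $c'$, since otherwise the claim is vacuous. Put
$$
G=h^{1-s}D(\boldsymbol\vartheta),\qquad\Phi=h^{-s}F(\boldsymbol\vartheta),\qquad H=G^*G .
$$
Define $\widehat G_i$ and $\widehat\Phi_i$ in the same way, and let $\widehat H=\widehat G_1^*\widehat G_2$. For small $r_0$, Lemma 1 and Taylor's theorem give
$$
\|G\|+\|\Phi\|\le C,\qquad H\ge c\mathbf I,\qquad\|\Phi-G\boldsymbol\delta/h\|\le C\big(|\boldsymbol\delta/h|^2+h^{-s}n^{-1/2}\big). \tag{A3}
$$
Consider independent Hilbert space variables with means $z_1,z_2$ and covariances $\Sigma_1,\Sigma_2$. Their inner product has variance
$$
\langle z_1,\Sigma_2z_1\rangle+\langle z_2,\Sigma_1z_2\rangle+{\rm tr}(\Sigma_1\Sigma_2).
$$
Lemma 1(d) therefore implies
$$
E|\widehat H-H|^2+E|\widehat G_1^*\widehat\Phi_2-G^*\Phi|^2\le C\nu^2. \tag{A4}
$$
Without the safeguard,
$$
\frac{\boldsymbol\vartheta^+-\boldsymbol\theta}{h}=\widehat H^{-1}\Big\{(\widehat H-H)\frac{\boldsymbol\delta}{h}+G^*\Big(G\frac{\boldsymbol\delta}{h}-\Phi\Big)-(\widehat G_1^*\widehat\Phi_2-G^*\Phi)\Big\}. \tag{A5}
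$$
By Chebyshev's inequality, both deviations in (A4) are at most $c'r$ with the stated probability. On that event, $\widehat H$ is invertible. Since $h^{-s}n^{-1/2}\le\nu$, the norm of (A5) is at most $C(c'r+r^2+\nu)$. This is at most $r/2$ for small $c'$ and $r_0$. The step then has length at most $3rh/2<h$. ∎

### A.3. Proof of Theorem 1

Every resolution used satisfies $h^{-2s}=o(n)$ and $h^{-d}=o(n)$. When $4s+d\le1$, the second relation uses $d<1$. Since $h^s=(h^d)^{\tau/p}$ and $p\ge2$, we obtain $n^{-\min(\tau,1)/2}=o(h^s)$. Thus (A2) holds.

Let $\nu_j$ be the value of $\nu$ at level $j$ of Step 3. As $N\asymp h^{-1-d}$, the choice of $k_j$ gives
$$
\nu_j^2\le C2^{-s(J-j)}\nu_J^2 .
$$
Write $\boldsymbol\vartheta_j$ for the output of level $j$. The batches are fresh, so Lemma 2 applies conditionally at each level. For $Rn^{-1/2}/h_{j_0}\le r\le r_0$, a union bound gives
$$
P\big(|\boldsymbol\vartheta_j-\boldsymbol\theta|>rh_j/2\big)\le C2^{-s(J-j)}\nu_J^2/r^2. \tag{A6}
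$$

*Case $4s+d\ge1$.* Here $\nu_J\asymp h_J^{-s}n^{-1/2}\to0$. Take $j=J$ and $r=t\nu_J$ in (A6). The error is $O_P(h_J^{1-s}n^{-1/2})$. This is $O_P(\varepsilon_n)$ if $4s+d>1$, and $O_P(n^{-1})$ if $4s+d=1$.

*Case $4s+d<1$.* Here $\nu_J\asymp1$ and $h_J\asymp\varepsilon_n$. Because of the safeguard, all steps after level $j$ have total length at most $h_j$. Taking $r=r_0$ and $j=J-i$ in (A6) gives
$$
P\big(|\widehat{\boldsymbol\theta}-\boldsymbol\theta|>2^{i+1}h_J\big)\le C2^{-si},
$$
which proves (4).

*The averaging step.* Let $4s+d=1$, so that $s<1/4$. Condition on a starting value with $|\boldsymbol\delta|\le t_0/n$, and allow constants to depend on $t_0$. Subscripts $j$ now refer to Step 4. Its resolutions satisfy $nh_j^{2-2s}\le n^{-1/8}$. Consequently,
$$
\nu_j\asymp(nh_j)^{-1}\le n^{-1/5},\qquad h_j^{-s}n^{-1/2}\le C\nu_jn^{-1/16},\qquad|\boldsymbol\delta|/h_j\le C\nu_j .
$$
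By (A4) and Lemma 2, with probability tending to one, no safeguard is used and $\max_j|\widehat H_j-H_j|\le n^{-1/16}$.

Put $W_j=(\widehat G_{1j}-G_j)^*(\widehat\Phi_{2j}-\Phi_j)$, whose $L^2$ norm is at most $C\nu_j$. The last bracket in (A5) is $W_j$ plus two linear terms of $L^2$ norm at most $Ch_j^{-s}n^{-1/2}$. By (A3)–(A5), on the event above,
$$
\boldsymbol\vartheta_j^+-\boldsymbol\theta=-h_jH_j^{-1}W_j+\text{a remainder of $L^2$ norm at most }Cn^{-17/16}.
$$

For centred Hilbert space variables $Z_1$ and $Z_2$, expanding $Z_1$ in an orthonormal basis shows that
$$
\|E(Z_1\otimes Z_2)\|_{\rm HS}^2\le{\rm tr}\{{\rm cov}(Z_1)\}\,\|{\rm cov}(Z_2)\| .
$$
The batches are independent, so each entry of $E(W_iW_j^{\rm T})$ is the inner product of two such cross-covariance operators. For $i\le j$, Lemma 1(d) gives
$$
h_ih_j|E(W_iW_j^{\rm T})|\le Cn^{-2}h_i^{-1-d}(h_ih_j)^{1-2s}=Cn^{-2}2^{-(1-2s)(j-i)} .
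$$
The matrices $H_j^{-1}$ are bounded and non-random, and the number of levels is of order $\log n$. The average of the leading terms thus has second moment at most $C/(n^2\log n)$. Letting first $t$ and then $t_0$ grow completes the proof. ∎

### A.4. Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* The constants in Lemma 1 can be chosen uniformly over the interval for $s$. On one half of the sample, compute ${\rm tr}(\widehat D_1^*\widehat D_2)$ at the pilot, with batches of order $n$. Use $h=n^{-1/(5+p/\tau)}$ and the largest admissible $b$ with $b^\tau\le c_0h$.

Then (A2) holds, $\nu\to0$, and the pilot error is $o(h)$. By (A3) and (A4), the trace lies between $ch^{2s-2}$ and $Ch^{2s-2}$ with probability tending to one. Here $c$ and $C$ do not depend on $R$. Taking logarithms and adding a multiple of $1/\log n$ gives an estimator with $s\le\widehat s\le s+C/\log n$ on this event.

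Run the procedure on the other half with $\widehat s$ in place of $s$. Treat the case as critical when $|\widehat s(4+p/\tau)-1|\le(\log n)^{-1/2}$. For fixed $s$, this eventually selects the correct case. The substitution changes $h_J$, the batch sizes and the cube sides by bounded factors, and it preserves $b^\tau\le c_0h^s$. The proof in A.3 uses nothing more. ∎

*Proof of Theorem 4.* Use $\widetilde{\boldsymbol\beta}=\boldsymbol\beta$, so that the second part of (A2) always holds. The operator $D(\boldsymbol\theta)$ depends only on the law of $(U,\mathbf V,\mathbf X)$ and is now known. Substitute it for both $\widehat D_1$ and $\widehat D_2$ in (3).

By Lemma 1 and Taylor's theorem, the relative error $(\boldsymbol\vartheta^+-\boldsymbol\theta)/h$ before safeguarding has bias at most $C(|\boldsymbol\delta/h|^2+h^{-s}n^{-1/2})$ and variance at most $Ch^{-2s}/k$. Hence Lemma 2 holds with $\nu^2=h^{-2s}/k$. Take $h_J\asymp n^{-1/(2s)}$, so that $\nu_j^2\le C2^{-s(J-j)}$. The argument for the second case in A.3 gives the error $O_P(h_J)$. ∎

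### A.5. Comparing two mixtures

Norms in this subsection are Lebesgue $L^2$ norms, and a dot denotes differentiation in $z$.

**Lemma 3.** *Let $\sigma_\lambda$ be finitely many independent uniform variables on $[-1,1]$. Suppose that $p_{\sigma,z}=p_z+\sum_\lambda\sigma_\lambda\phi_{\lambda,z}$ is always a probability density. Suppose its terms have a common bounded support and bounded derivatives that are continuous in $z$.*

*Let $\Lambda$ be a set of indices whose functions $\phi_{\lambda,z}$ are mutually orthogonal. Assume $p_{\sigma,z}\ge c$ wherever one of these functions or its derivative is nonzero. Put $Q_z=E_\sigma\,p_{\sigma,z}^{\otimes n}$ and $r_\sigma=\dot p_z+\sum_{\lambda\notin\Lambda}\sigma_\lambda\dot\phi_{\lambda,z}$. Then*
$$
\int|\dot Q_z|\le\sqrt n\,\sup_\sigma\Big(\int\frac{r_\sigma^2}{p_{\sigma,z}}\Big)^{1/2}+\frac nc\Big(\sum_{\lambda\in\Lambda}\|\dot\phi_{\lambda,z}\|^2\|\phi_{\lambda,z}\|^2\Big)^{1/2}.
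$$

*Proof.* Omit $z$ from the notation. The functions $r_\sigma$, $\phi_\lambda$ and $\dot\phi_\lambda$ all integrate to zero. Differentiate the product density. The terms containing $r_\sigma$ give the first bound, by the Cauchy–Schwarz inequality for a sum of independent centred variables. The remaining terms are
$$
\sum_{\lambda\in\Lambda}\sum_iE_\sigma\Big\{\sigma_\lambda\dot\phi_\lambda(o_i)\prod_{i'\ne i}p_\sigma(o_{i'})\Big\}.
$$
Apply the identity $E\{\sigma_\lambda g(\sigma)\}=E\{\tfrac12(1-\sigma_\lambda^2)\,\partial g/\partial\sigma_\lambda\}$. The sum becomes $E_\sigma(Z_\sigma\,p_\sigma^{\otimes n})$, where
$$
Z_\sigma=\sum_{i\ne i'}\frac{\mathcal K_\sigma(o_i,o_{i'})}{p_\sigma(o_i)p_\sigma(o_{i'})},\qquad\mathcal K_\sigma(o,o')=\sum_{\lambda\in\Lambda}\frac{1-\sigma_\lambda^2}{2}\,\dot\phi_\lambda(o)\phi_\lambda(o').
$$
The kernel $\mathcal K_\sigma$ integrates to zero in each argument. Thus $Z_\sigma$ is a degenerate U-statistic under $p_\sigma^{\otimes n}$, with second moment at most $2n^2c^{-2}\|\mathcal K_\sigma\|^2$. Orthogonality in the second argument gives $\|\mathcal K_\sigma\|^2\le\frac14\sum_\Lambda\|\dot\phi_\lambda\|^2\|\phi_\lambda\|^2$. Another use of the Cauchy–Schwarz inequality gives the second bound. ∎

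### A.6. Proofs of Theorems 2 and 3

*Construction.* Choose an interval $I$, a ball $\mathcal B$ and a cube $\mathcal Q$ such that $f^\circ$ is bounded away from zero on $I\times\mathcal B\times\mathcal Q$. We use three ingredients.

- Let $\psi$ be a $C^1$ function of integral zero, supported in $[0,M]$ for an integer $M$, whose translates and dilates $h_j^{-1/2}\psi(\cdot/h_j-k)$, $j,k\in\mathbb Z$, are orthonormal. Such wavelets exist (Daubechies, 1988).
- Let $\chi$ be the derivative, in a direction orthogonal to $\boldsymbol\beta$, of a nonzero smooth function supported in $(0,1)^p$. Its translates and dilates are Lebesgue-orthogonal to all functions of $\boldsymbol\beta^{\rm T}\mathbf x$.
- Let $g_i=-\partial g_0/\partial v_i$, where $g_0$ is a smooth density supported in $\mathcal B$. Then $\int g_i=0$ and $\int\mathbf vg_i=\mathbf e_i$.

For Theorem 2, take $\omega(h)=h^s$ and $b_j=h_j^{s/\tau}$. For Theorem 3, take $b_j$ equal to a small constant. Put $\omega_j=\zeta\,\omega(2Mh_j)$, where $\zeta>0$ is small. For $j\ge j_1$ and $\lambda=(j,k,\mathbf l)$, define
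$$
\phi_\lambda(u,\mathbf v,\mathbf x)=\omega_j\,\psi(u/h_j-k)\,\chi(\mathbf x/b_j-\mathbf l)\,g_{i(k)}(\mathbf v).
$$
Here $k$ runs over the multiples of $M$ with $h_j[k,k+M]\subset I$. The vector $\mathbf l$ runs over the integer vectors with $b_j(\mathbf l+[0,1]^p)\subset\mathcal Q$. The type $i(k)$ cycles through $1,\dots,q-1$. For large $j_1$, the number of indices of each type at level $j$ is of order $h_j^{-1}b_j^{-p}$. Set
$$
f_\sigma=f^\circ+\sum_\lambda\sigma_\lambda\phi_\lambda ,
$$
with $\sigma_\lambda$ independent and uniform on $[-1,1]$.

*Conditions C1–C3.* Within a level, the supports have disjoint interiors, and $\sum_j\omega_j\le C\zeta$. For small $\zeta$, therefore, $f^\circ/2\le f_\sigma\le L$. Each $\phi_\lambda$ integrates to zero in $\mathbf v$. Thus $f_\sigma$ is a conditional density satisfying (1), with $\eta_2$ unchanged.

For Theorem 2, increments of the perturbation in $u$ are bounded by
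$$
C\zeta\sum_jh_j^s\min(1,|u-u'|/h_j)\le C\zeta|u-u'|^s .
$$
The $\mathbf x$-derivatives of order $r$ at level $j$ are bounded by $C\zeta b_j^{\tau-r}$. These bounds are summable for $r\le\lfloor\tau\rfloor$. Increments of the derivatives of order $\lfloor\tau\rfloor$ are bounded by
$$
C\zeta\sum_jb_j^{\tau-\lfloor\tau\rfloor}\min(1,|\mathbf x-\mathbf x'|/b_j)\le C\zeta|\mathbf x-\mathbf x'|^{\tau-\lfloor\tau\rfloor}.
$$
Hence C1–C3 hold for small $\zeta$. For Theorem 3, C2 follows directly from $\sum_j\omega_j\le C\zeta$.

*Condition C4.* Call $\sigma$ good if the average of $\sigma_\lambda^2$ is at least $1/6$ for every level and type. Since $E\sigma_\lambda^2=1/3$, Chebyshev's inequality shows that this fails with probability at most $C\sum_{j\ge j_1}2^{-j}$. Choose $j_1$ to make this at most $1/10$.

Fix a good $\sigma$ and a unit vector $\mathbf a$, and put $g=\mathbf a^{\rm T}(\mathbf m_\sigma-\mathbf m^\circ)$. By the choice of $\chi$,
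$$
\|\Delta_tg\|_T^2\ge L^{-1}\iint(\Delta_tg)^2\,du\,d\mathbf x .
$$
For fixed $\mathbf x$, let $\bar g_k$ be the mean of $g$ on $I_k=h_j[k,k+M]$. Since $\psi$ has mean zero and norm one,
$$
\Big\{\int g\,h_j^{-1/2}\psi(u/h_j-k)\,du\Big\}^2\le\int_{I_k}(g-\bar g_k)^2du\le\frac1{Mh_j}\int_0^{Mh_j}\!\!\int_{I_k}(\Delta_tg)^2\,du\,dt .
$$
Sum over $k$, integrate over $\mathbf x$, and use orthonormality on the left. This gives
$$
\sup_{t\le Mh_j}\|\Delta_tg\|_T^2\ge c\,\omega_j^2h_jb_j^p\sum_{\lambda\text{ at level }j}a_{i(k)}^2\sigma_\lambda^2\ge c\,\omega_j^2 .
$$
For $Mh_j\le h<2Mh_j$, we have $\omega_j\ge\zeta\omega(h)$. The contribution of $\mathbf m^\circ$ to the seminorm in C4 is $O(h)=o\{\omega(h)\}$. So C4 holds for all good $\sigma$ once $\ell$ is small.

*Distance between the mixtures.* Use the observed coordinates $(\boldsymbol\alpha^{\circ\rm T}\mathbf Y,\mathbf V,\mathbf X)$. When $\boldsymbol\theta=\boldsymbol\theta^\circ+z\mathbf e_1$, their density is
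$$
\eta_1(\mathbf x)\,f_\sigma(u+zv_1,\mathbf v\mid\mathbf x).
$$
Let $Q_z$ be the resulting mixture law of the sample. We claim that, for $0<\varepsilon\le\bar h$,
$$
{\rm TV}(Q_0,Q_\varepsilon)\le C\varepsilon\sqrt n\Big(1+\sum_{h_j>\bar h}\frac{\omega_j}{h_j}\Big)+Cn\Big\{\sum_{h_j\le\bar h}\omega_j^4b_j^ph_j\min\Big(1,\frac{\varepsilon^2}{h_j^2}\Big)\Big\}^{1/2}. \tag{A7}
$$
The series defining $f_\sigma$ converges uniformly, so it suffices to prove (A7) for its finite truncations. The functions $\eta_1\phi_\lambda$ are orthogonal, either through the wavelets or through disjoint supports in $\mathbf x$. The shear $u\mapsto u+zv_1$ preserves this orthogonality. At level $j$,
$$
\sum_\lambda\|\phi_\lambda\|^4\le C\omega_j^4b_j^ph_j,\qquad\sum_\lambda\|v_1\partial_u\phi_\lambda\|^2\|\phi_\lambda\|^2\le C\omega_j^4b_j^p/h_j .
$$

First, under each of the two hypotheses, remove the levels with $h_j\le\varepsilon$. To do so, multiply them by a parameter moving from one to zero, and apply Lemma 3 with these levels as $\Lambda$. Here $r_\sigma=0$, so the cost is at most $Cn(\sum_{h_j\le\varepsilon}\omega_j^4b_j^ph_j)^{1/2}$.

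Next, move $z$ from $0$ to $\varepsilon$ in the remaining density. Apply Lemma 3 with $\Lambda$ consisting of the levels $\varepsilon<h_j\le\bar h$. Regularity of $P^\circ$ and $f_\sigma\ge f^\circ/2$, which also holds for each truncation, give
$$
\Big(\int r_\sigma^2/p_{\sigma,z}\Big)^{1/2}\le C\Big(1+\sum_{h_j>\bar h}\omega_j/h_j\Big).
$$
Integrating over $z$ and adding the costs proves (A7).

*Choice of $\varepsilon$ for Theorem 2.* Here $\omega_j^4b_j^ph_j\asymp h_j^{1+4s+d}$. Take $\bar h=n^{-1/(1+2s+d)}$ and put $\rho_1=(3+d)/(2+4s+2d)$. The first term in (A7) is at most $C\varepsilon n^{\rho_1}$. The second is at most
$$
C\varepsilon n^{\rho_1},\qquad Cn\varepsilon\{1+\log(\bar h/\varepsilon)\}^{1/2},\qquad Cn\varepsilon^{(1+4s+d)/2},
$$
when $4s+d$ is above, equal to and below one, respectively. In the last two cases, $\rho_1\le2/(1+4s+d)$. Taking $\varepsilon=2c\varepsilon_n$ with $c$ small therefore gives ${\rm TV}(Q_0,Q_\varepsilon)\le1/10$ for large $n$.

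*Choice of $\varepsilon$ for Theorem 3.* Take $\varepsilon=2tn^{-2}$ and $\bar h=1/n$. Then (A7) is at most
$$
Ctn^{-1/2}+C\sqrt t\,\omega(2M/n)^2,
$$
which tends to zero.

*Conclusion.* For any estimator, the probabilities of an error of at least $\varepsilon/2$ under $Q_0$ and $Q_\varepsilon$ sum to at least $1-{\rm TV}(Q_0,Q_\varepsilon)\ge9/10$. One of them is at least $9/20$. Discarding the values of $\sigma$ that are not good loses at most $1/10$. Since $\varepsilon\le n^{-1/2}$ for large $n$, the remaining models belong to the stated class. One of them has error probability at least $1/3$. ∎
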